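\documentclass[a4paper,11pt,openany]{memoir}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Err}{\mathrm{Error}_G}

\title{Private minimum spanning tree release:\\ a short analysis of PAMST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinot's algorithm PAMST releases a spanning tree of nearly minimum weight while keeping the edge weights differentially private. We give a short, self-contained proof of this theorem. First, we write the probability of an entire run of the algorithm as a product, from which both the privacy and the tail bound can be read. Second, we compare the run with a minimum spanning tree, using only the fact that it takes $k$ edges to connect $k+1$ sets. The proof needs no composition theorem, no union bound over the steps, no induction and no exchange of edges.

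The resulting bound is also stronger. For a graph on $n+1$ nodes and a failure probability $\gamma$, the term $n\ln(n/\gamma)$ in the original bound becomes $\ln(1/\gamma)$. As a consequence, Pinot's comparison with the error bound of the Laplace mechanism holds for every connected graph, with no density assumption.
\end{abstract}

\chapter*{Introduction}

In many networks the links are public while their weights come from personal data. Sealfon~\cite{Sea16} formalized differential privacy~\cite{DMNS06} for this situation, and released an approximate minimum spanning tree by adding Laplace noise to every weight. Pinot~\cite{Pin18} considered the case where one individual may slightly affect all the weights. His algorithm, PAMST, is Prim's algorithm with each greedy choice replaced by the Exponential mechanism of McSherry and Talwar~\cite{MT07}. His main result is that PAMST is private and satisfies an explicit error bound. The algorithm was then applied to clustering in~\cite{PMY+18}.

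Later work has mostly turned to other algorithms. Hlad\'ik and T\v{e}tek~\cite{HT25} showed that the order of Pinot's bound is optimal in the worst case. They also obtained a bound of this order by running one Exponential mechanism on the set of all spanning trees, implemented with a random spanning tree sampler. Pagh and Retschmeier~\cite{PR24} and Pagh, Retschmeier, Wu and Zhang~\cite{PRWZ25} gave fast algorithms under relaxed notions of privacy. The guarantees of these other mechanisms do not give Pinot's theorem, and we know of no published proof of its error bound other than the original one.

The purpose of this note is to prove the theorem, for the same algorithm and with no loss in the constants, by a simpler argument. Chapter~\ref{ch:dp} fixes the definitions. Chapter~\ref{ch:mst} recalls Pinot's statements, proves them in a sharper form, and compares the bounds and the proofs with earlier ones. The whole proof is in Section~\ref{sec:pamst}, and it uses no outside result.

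\chapter{Differential privacy for weighted graphs}
\label{ch:dp}

This chapter contains only notation and definitions. Throughout, $\mathcal G=(V,E)$ is a simple connected undirected graph, and
\[
n=|V|-1\geq 1 .
\]
A weight function is a map $w:E\to\mathbb R$; ties and negative values are allowed. We write $G=(V,E,w)$, identify a tree with its edge set, and put $w(F)=\sum_{e\in F}w(e)$ for $F\subseteq E$.

\section{Weight-differential privacy}

The topology $\mathcal G$ is public and $w$ is private. A parameter $\mu>0$ bounds the influence of one individual on each weight.

\begin{deff}[Privacy]
\label{def:dp}
Two weight functions $w,w'$ are \emph{neighbors} if $|w(e)-w'(e)|\leq\mu$ for all $e\in E$. For $\epsilon>0$, a randomized algorithm $\mathcal A$ is \emph{$\epsilon$-differentially private} on $\mathcal G$ if
\[
\mathbb P[\mathcal A(w)\in S]\leq e^{\epsilon}\,\mathbb P[\mathcal A(w')\in S]
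\]
for all neighbors $w,w'$ and all sets $S$ of outputs.
\end{deff}

\section{The Exponential mechanism}

\begin{deff}[\cite{MT07}]
The \emph{Exponential mechanism} with finite range $\cR$, utility $u$, sensitivity parameter $\Delta u$ and privacy parameter $\epsilon'$ draws $r\in\cR$ with probability proportional to $\exp\big(\epsilon' u(w,r)/(2\Delta u)\big)$.
\end{deff}

PAMST calls this mechanism on sets of edges $\cR$, with $\epsilon'=\epsilon/n$, $\Delta u=\mu$ and $u(w,r)=\min_{r'\in\cR}w(r')-w(r)$. The minimum does not depend on $r$, so the probability of $r$ is proportional to $e^{-\lambda w(r)}$, where
\[
\lambda=\frac{\epsilon}{2n\mu}.
\]

\begin{remark}
Pinot takes $\mu=1$ for raw weights. He states his error bounds for normalized weights, with $\mu=1/|E|$. His $\ell_\infty$-neighbors differ by at most $\mu/2$ on each edge, so they are also neighbors in the sense of Definition~\ref{def:dp}.
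\end{remark}

\chapter{Private minimum spanning tree}
\label{ch:mst}

We first state the known guarantees, then analyze PAMST, and finally compare the two sets of results. In the whole chapter, $\epsilon>0$ and $\gamma\in(0,1]$.

\section{Approximation error and known bounds}

\begin{deff}[Approximation error]
Let $\cT^*$ be a minimum spanning tree of $G$. The error of a spanning tree $\cT$ is $\Err(\cT)=w(\cT)-w(\cT^*)$.
\end{deff}

Let $\mu=1/|E|$, so that neighbors are at $\ell_1$ distance at most $1$. Sealfon's mechanism~\cite{Sea16} adds independent Laplace noise of scale $1/\epsilon$ to the weights and returns a minimum spanning tree of the result. It is $\epsilon$-differentially private, and with probability at least $1-\gamma$ its error is at most
\[
\mathcal B_{Lap}=\frac{2n}{\epsilon}\ln\frac{|E|}{\gamma}.
\]
Pinot's theorem says that PAMST is $\epsilon$-differentially private~\cite[Theorem~3.4.1]{Pin18}, and that with probability at least $1-\gamma$ its error is at most
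\begin{equation}
\label{eq:pinot}
\frac{2n}{|E|\epsilon}\Big(n\ln\frac n\gamma+\sum_{i=1}^n\ln|\cR_i|\Big)
\ \leq\
\frac{2n}{|E|\epsilon}\Big(n\ln\frac n\gamma+2\ln(n!)\Big)=:\mathcal B_{Exp},
\end{equation}
where $\cR_1,\dots,\cR_n$ are the random ranges met by the algorithm~\cite[Theorem~3.4.2, Proposition~3.4.1 and Corollary~3.4.1]{Pin18}. The next section proves these four statements in the same order.

\section{PAMST algorithm}
\label{sec:pamst}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm PAMST}~\cite{Pin18}. Fix a node $v_0$, independently of $w$. For $i=1,\dots,n$:
\begin{enumerate}
\item let $\cR_i$ be the set of edges with exactly one end in $\{v_0,\dots,v_{i-1}\}$;
\item draw $r_i\in\cR_i$ with probability proportional to $e^{-\lambda w(r_i)}$;
\item let $v_i$ be the end of $r_i$ outside $\{v_0,\dots,v_{i-1}\}$.
\end{enumerate}
Return the spanning tree $\cT=\{r_1,\dots,r_n\}$.
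\end{minipage}}
\end{center}

We call the sets $\cR_i$ \emph{cuts}; they are nonempty because $\mathcal G$ is connected. A \emph{run} is a sequence $\rho=(r_1,\dots,r_n)$ that the algorithm can produce. A run determines the nodes $v_i$, the cuts $\cR_i$ and the tree $\cT$. The set of runs is the same for every $w$, and on input $w$ the run $\rho$ has probability
\begin{equation}
\label{eq:run}
P_w(\rho)=\prod_{i=1}^n\frac{e^{-\lambda w(r_i)}}{\sum_{r\in\cR_i}e^{-\lambda w(r)}} .
\end{equation}
In particular, the zero weight function gives the probability distribution $P_0(\rho)=\prod_{i}1/|\cR_i|$.

\begin{theorem}[Privacy]
\label{thm:privacy}
PAMST is $\epsilon$-differentially private on $\mathcal G$.
\end{theorem}

\begin{proof}
Replacing $w$ by a neighbor $w'$ multiplies each of the $n$ numerators and $n$ denominators in~\eqref{eq:run} by a factor between $e^{-\lambda\mu}$ and $e^{\lambda\mu}$. Hence $P_w(\rho)\leq e^{2n\lambda\mu}P_{w'}(\rho)=e^{\epsilon}P_{w'}(\rho)$. Sum over the runs whose tree lies in a given set $S$.
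\end{proof}

\begin{remark}
Formula~\eqref{eq:run} is unchanged if $-w(\cdot)$ is replaced in each factor by the utility $u(w,\cdot)$ of that step. The same proof therefore covers any neighborhood notion under which these utilities change by at most $\mu$.
\end{remark}

For the accuracy we follow Pinot in comparing $w(\cT)$ with the sum of the cut minima of the run,
\[
w^*=\sum_{i=1}^n\min_{r\in\cR_i}w(r).
\]

\begin{theorem}[Accuracy]
\label{thm:tail}
With probability at least $1-\gamma$,
\begin{equation}
\label{eq:tail}
w(\cT)-w^*<\frac1\lambda\Big(\ln\frac1\gamma+\sum_{i=1}^n\ln|\cR_i|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Keeping only the largest term in each denominator of~\eqref{eq:run} gives
\[
P_w(\rho)\leq e^{-\lambda(w(\cT)-w^*)} .
\]
If $\rho$ violates~\eqref{eq:tail}, the right-hand side is at most $\gamma\prod_i 1/|\cR_i|=\gamma P_0(\rho)$. Since $P_0$ sums to $1$, such runs have total probability at most $\gamma$.
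\end{proof}

It remains to replace $w^*$ by the optimal weight.

\begin{prop}
\label{prop:cuts}
For every run, $w^*\leq w(\cT^*)$.
\end{prop}

\begin{proof}
Sort the $n$ cuts so that their minimum weights are $a_1\geq\dots\geq a_n$, and fix $k\in\{1,\dots,n\}$. The first $k$ cuts in this order split the list $v_0,\dots,v_n$ into $k+1$ nonempty intervals, the cut $\cR_i$ splitting it between $v_{i-1}$ and $v_i$. As $\cT^*$ is connected, at least $k$ of its edges join different intervals. Each such edge belongs to one of these $k$ cuts, and so weighs at least $a_k$. Thus the $k$-th heaviest edge of $\cT^*$ weighs at least $a_k$. Sum over $k$.
\end{proof}

\begin{corollary}
\label{cor:main}
With probability at least $1-\gamma$, the tree returned by PAMST satisfies
\[
\Err(\cT)<\frac{2n\mu}{\epsilon}\Big(\ln\frac1\gamma+\sum_{i=1}^n\ln|\cR_i|\Big)
\leq\frac{2n\mu}{\epsilon}\Big(\ln\frac1\gamma+\min\big\{2\ln(n!),\ n\ln|E|\big\}\Big).
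\]
\end{corollary}

\begin{proof}
The first inequality combines Theorem~\ref{thm:tail} and Proposition~\ref{prop:cuts}. For the second, $|\cR_i|\leq|E|$, and $|\cR_i|\leq i(n+1-i)$ because the graph is simple. The product of the latter bounds is $(n!)^2$.
\end{proof}

Now take $\mu=1/|E|$ and note that $\ln(1/\gamma)\leq n\ln(n/\gamma)$. Theorem~\ref{thm:tail} then gives~\cite[Theorem~3.4.2]{Pin18}, which bounds $w(\cT)-w^*$ strictly by the left side of~\eqref{eq:pinot}. Corollary~\ref{cor:main} gives both error bounds in~\eqref{eq:pinot}. This completes the proof of Pinot's theorem.

\section{Bounds comparison}

Keep $\mu=1/|E|$, and let $\alpha=|E|/n\geq1$. Pinot proves that $\mathcal B_{Exp}\leq\mathcal B_{Lap}$ when $\alpha$ exceeds a threshold expressed with the Lambert $W$-function, and also when $\alpha\geq3$~\cite[Theorems~3.5.1 and~3.5.2]{Pin18}. His abstract announces the advantage of PAMST for $\alpha\geq2$. With the sharper bound, no threshold is needed. Let $\mathcal B$ denote the last expression in Corollary~\ref{cor:main}.

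\begin{theorem}
For every connected graph, every $\epsilon>0$ and every $\gamma\in(0,1]$, one has $\mathcal B\leq\mathcal B_{Lap}/\alpha\leq\mathcal B_{Lap}$.
\end{theorem}

\begin{proof}
Since $0\leq\ln(1/\gamma)\leq n\ln(1/\gamma)$,
\[
\mathcal B\leq\frac{2n}{|E|\epsilon}\Big(\ln\frac1\gamma+n\ln|E|\Big)\leq\frac{n}{|E|}\cdot\frac{2n}{\epsilon}\ln\frac{|E|}{\gamma}=\frac{\mathcal B_{Lap}}{\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
As in~\cite{Pin18}, this compares two upper bounds under the normalized $\ell_\infty$ neighborhood notion. It does not compare the actual errors on a given input. Finer bounds for the Laplace mechanism can be found in~\cite{HT25,IPR26}.
\end{remark}

\section{Discussion}

First, consider the probabilistic part. The original proof imports three results: the privacy of the Exponential mechanism, its tail bound, and adaptive composition. It applies the tail bound at every step and takes a union bound, so each of the $n$ steps pays $\ln(n/\gamma)$. Here formula~\eqref{eq:run} replaces all three results and the union bound. The dependence of the cuts on earlier choices requires no conditioning, because it is absorbed in the identity $\sum_\rho P_0(\rho)=1$. Bounding a normalizing sum by its best terms and comparing with a base measure is the argument of McSherry and Talwar~\cite{MT07} for a single draw. Products over a whole run appear in the privacy proofs of Gupta et al.~\cite{GLM+10}. The simplification comes from applying the single-draw argument once to the whole run, with the algorithm on zero weights as the base measure.

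Second, consider the inequality $w^*\leq w(\cT^*)$. Pinot shows by induction that every cut contains an edge of $\cT^*$ and that $\cR_1\cup\dots\cup\cR_k$ contains at least $k$ of them~\cite[Lemma~3.4.1]{Pin18}. He then argues about a worst-case arrangement of the minima. Those two properties alone do not imply the inequality. For three edges with $w(e_j)=j$, the sets $\{e_1,e_2,e_3\},\{e_3\},\{e_3\}$ have both, yet their minima sum to $7>6$. Our proof makes the count for \emph{any} $k$ of the cuts. This stronger statement rules out the example, needs no induction, and yields the inequality at once.

We claim no novelty for that inequality or for the term-by-term comparison of sorted weights, which is classical for greedy algorithms~\cite{Gal68}. The inequality can also be derived from Brualdi's bijective exchange theorem for matroid bases~\cite{Bru69}, and Ghodselahi and Kuhn~\cite[Appendix~A]{GK17} prove a closely related statement about the cuts of a spanning tree. Another route is to adapt the textbook correctness proof of Prim's algorithm, which turns $\cT^*$ into $\cT$ through a sequence of intermediate trees while maintaining an invariant. The proof of Proposition~\ref{prop:cuts} builds no tree and no bijection, and looks only at the order of the nodes.

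\chapter*{Conclusion}

The privacy and the accuracy of PAMST follow from the product formula for a run and from counting the tree edges between intervals of nodes. This proves Pinot's theorem in full, including its form with the random cut sizes. It also improves the dependence on the failure probability and removes the density condition from the comparison with the Laplace bound.

\end{document}
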